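# A Short Proof That Likelihood Ratio Confidence Sets Lie in a Bregman Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio confidence sets remain valid under adaptive sampling, but regret guarantees also require a bound on their size. The main theorem of Emmenegger, Mutný and Krause (2023) gives one for generalized linear models: the sets lie in a Bregman ball whose radius depends on an information gain and an online regret. We prove this theorem from Ville's inequality and two quadratic estimates for a function of one variable. The proof needs no convex duality and no deviation theorem for exponential families, and it gives a smaller radius. The original statement interchanges two confidence levels relative to its proof, and we show that this must be corrected. We also give short proofs of the accompanying regret bounds for Follow-the-Regularized-Leader and for linear bandits.

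## 1 Introduction

A learner that chooses its own covariates needs confidence sets that hold at all times. A classical construction keeps every parameter whose likelihood is not much worse than that of a running sequence of estimators (Robbins and Siegmund, 1972; Wasserman et al., 2020). Coverage follows at once from a martingale argument. The harder question is how far from the truth a retained parameter can be.

Emmenegger, Mutný and Krause (2023), henceforth EMK, answer this question for generalized linear models (GLMs) in their Theorem 3. Their proof isolates the score and writes a supremum over it as a Fenchel conjugate. Legendre duality turns that conjugate into a Bregman divergence, which a deviation theorem of Chowdhury et al. (2023) controls. Two sub-homogeneity lemmas then absorb the remainder.

We work with the penalized negative log-likelihood itself. After a shift, this function is nonnegative with high probability. On the segment from the true parameter to a retained one, nonnegativity at two points already implies the theorem.

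**Contributions.** **First**, we give a self-contained two-step proof of the Bregman ball theorem, for arbitrary predictable weights and estimators (Theorem 1, Appendix A). **Second**, we show that the two confidence levels must be placed as in EMK's proof, since the printed placement can fail (Proposition 1). **Third**, we bound the regret term in the radius with a single supermartingale (Theorem 2) and recover EMK's bandit guarantee (Corollary 1). The proof of Theorem 1 uses none of these further results.

## 2 The Likelihood Ratio Sets

Let $(\mathcal F_s)_{s\ge0}$ be a filtration and let $\theta_\star\in\Theta\subset\mathbb R^d$. In round $s$, the covariate $x_s\in\mathbb R^d$, the weight $w_s\in[0,1]$ and the estimator $\hat\theta_s$ are $\mathcal F_{s-1}$-measurable. The observation $y_s$ is $\mathcal F_s$-measurable and has density $p_{\theta_\star}(\cdot\mid x_s)$ given $\mathcal F_{s-1}$.

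Write $f_s(\theta)=-\log p_\theta(y_s\mid x_s)$. The confidence set of level $1-\alpha$ and the regret of the estimators are

$$
\mathcal C_t=\Big\{\theta\in\Theta:\ \sum_{s=1}^t w_s\big(f_s(\theta)-f_s(\hat\theta_s)\big)\le\log\frac1\alpha\Big\},
\qquad
\mathcal R_t=\sum_{s=1}^t w_s\big(f_s(\hat\theta_s)-f_s(\theta_\star)\big).
$$

Thus a parameter $\theta\in\Theta$ belongs to $\mathcal C_t$ exactly when

$$
\ell_t(\theta):=\sum_{s=1}^t w_s\big(f_s(\theta)-f_s(\theta_\star)\big)\le\log\frac1\alpha+\mathcal R_t. \tag{1}
$$

The only concentration result we use is **Ville's inequality** (Ville, 1939): if $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\exists t: M_t\ge1/\delta)\le\delta$.

## 3 Theory: Generalized Linear Models

### 3.1 Model and Assumptions

As in EMK's analysis, the densities have the form

$$
p_\theta(y\mid x)=h(y)\exp\big(T(y)\,x^\top\theta-A(x^\top\theta)\big),
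$$

with log-partition function $A:\mathbb R\to\mathbb R$. Such a function is convex and infinitely differentiable.

**Assumption 1.** All covariates satisfy $\|x_s\|_2\le1$, all $\theta\in\Theta$ satisfy $\|\theta\|_2\le B$, and $0<\mu\le A''\le L$ on $[-B,B]$.

We put $\kappa=L/\mu\ge1$.

### 3.2 Geometry and Size

The Bregman divergence of a function $F$ is $D_F(a,b)=F(a)-F(b)-\nabla F(b)^\top(a-b)$. For $\nu>0$, let $\tilde\theta_t$ minimize the strongly convex function $\sum_{s\le t}w_sf_s(\theta)+\frac\nu2\|\theta\|_2^2$ over $\mathbb R^d$. The regularized log-partition function and the Bregman information gain are

$$
Z_t^\nu(\theta)=\sum_{s=1}^t w_sA(x_s^\top\theta)+\frac\nu2\|\theta\|_2^2,
\qquad
\Gamma_t^\nu=\log\frac{\int_{\mathbb R^d}\exp(-\frac\nu2\|\theta\|_2^2)\,d\theta}{\int_{\mathbb R^d}\exp(-D_{Z_t^\nu}(\theta,\tilde\theta_t))\,d\theta}.
$$

These are EMK's quantities. We have $\Gamma_t^\nu\ge0$ because $D_{Z_t^\nu}(\theta,\tilde\theta_t)\ge\frac\nu2\|\theta-\tilde\theta_t\|_2^2$.

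**Theorem 1.** *Under Assumption 1, fix $\nu>0$ and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$ and all $\theta\in\mathcal C_t$,*

$$
D_{Z_t^\nu}(\theta,\theta_\star)\le2(\kappa+1)K_t+2\log\frac1\alpha+2\mathcal R_t,
\qquad
K_t:=\log\frac1\delta+\frac{\nu B^2}2+\Gamma_t^\nu. \tag{2}
$$

Appendix A contains the proof. Since $2(\kappa+1)\le4\kappa$, the theorem implies

$$
D_{Z_t^\nu}(\theta,\theta_\star)\le\frac{4L}\mu\Big(\log\frac1\delta+\nu B^2+\Gamma_t^\nu\Big)+2\log\frac1\alpha+2\mathcal R_t. \tag{3}
$$

This is EMK's theorem in the form reached at the end of their proof (their Appendix B.2).

**The two confidence levels.** The statement printed as EMK's Theorem 3 has $\alpha$ and $\delta$ interchanged on the right of (3). The interchange adds $(4\kappa-2)\log(\delta/\alpha)$ to the radius. Theorem 1 therefore also gives the printed inequality whenever $\alpha\le\delta$, which includes the choice $\alpha=\delta$ in their application. For unrestricted levels, the printed inequality is false.

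**Proposition 1.** *There is a one-dimensional Gaussian model satisfying Assumption 1, with a choice of $\nu,\alpha,\delta$, in which (3) with $\alpha$ and $\delta$ interchanged on its right side fails with probability greater than $\delta$.*

The example, in Appendix B, uses one observation and EMK's own estimator.

### 3.3 The Regret Term: Follow the Regularized Leader

Now let $\Theta$ be closed and convex, and let $\lambda>0$. Follow-the-Regularized-Leader (FTRL) chooses

$$
\hat\theta_s=\arg\min_{\theta\in\Theta}\ \sum_{j<s}f_j(\theta)+\lambda\|\theta\|_2^2 .
$$

Put $V_t=\lambda I+\mu\sum_{s\le t}x_sx_s^\top$ and $\gamma_t=\log\det(V_t/\lambda)$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $A''\le L$ on all of $\mathbb R$. For any predictable weights in $[0,1]$, with probability at least $1-\delta$, FTRL satisfies for all $t\ge1$*

$$
\mathcal R_t\le\lambda B^2+\frac L\mu\Big(\frac{\gamma_t}2+2\log\frac1\delta\Big)+\frac{2L^2B^2}\mu\gamma_t .
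$$

This is EMK's Theorem 4 with the first $\gamma_t$ halved. We prove it in Appendix C.

## 4 Application: Linear Bandits

Let $y_s=x_s^\top\theta_\star+\eta_s$ with independent noise $\eta_s\sim\mathcal N(0,\sigma^2)$. The upper confidence bound rule plays $x_s\in\arg\max_{x\in\mathcal X}\max_{\theta\in\mathcal C_{s-1}}x^\top\theta$, where $\mathcal X$ is a compact subset of the unit ball. Its pseudo-regret is $\mathfrak R_t=\sum_{s\le t}\max_{x\in\mathcal X}(x-x_s)^\top\theta_\star$.

**Corollary 1.** *Use FTRL with $\lambda\ge\sigma^{-2}$, weights $w_s\equiv1$ and $\alpha=\delta$. With probability at least $1-3\delta$, for all $t\ge1$,*

$$
\mathfrak R_t\le6\sqrt{t\gamma_t}\Big(\sigma\sqrt{\log(1/\delta)+\gamma_t}+\sigma\sqrt\lambda\,B+B\sqrt{\gamma_t}\Big).
$$

This is EMK's Theorem 6, so the correction in Section 3.2 leaves their bandit guarantee intact. The calculation is in Appendix D.

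## 5 Related Work and Conclusion

**Related Work.** EMK's proof is the only earlier proof of (3) that we know. Later work on likelihood-based confidence sequences includes Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025). All three apply the method of mixtures (Robbins, 1970) directly to likelihood ratios.

Our first step is this known argument, with powered likelihoods as in Wasserman et al. (2020) and EMK. The link between mixtures and the Bregman information gain is due to Chowdhury et al. (2023), and the likelihood form closest to ours is in Clerico et al. (2025, Section 3.1). We prove the step in full.

Our second step bounds a derivative through bounds on a function and its curvature, as in the classical inequality of Landau (1913). Comparison with a midpoint is also a familiar device, which Clerico et al. (2025, Theorem 2.4) apply to online predictions. The step length $1/(2\kappa)$ appears in EMK's sub-homogeneity lemma. What we add is the combination of the two estimates, in which the curvature cancels. The two steps together replace EMK's Lemmas 2–5 and the imported deviation theorem, their Proposition 1.

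Working with likelihood ratios also avoids a difficulty with the weights. To apply the deviation theorem, EMK treat a powered likelihood as an exponential family with log-partition function $wA$ and a new base function $\tilde h$. Such a function need not exist. For Bernoulli data and $w=1/2$, it would have to satisfy $\tilde h(0)+\tilde h(1)e^{z/2}=\sqrt{1+e^z}$ for all $z$. Our proof needs only $r^w\le1-w+wr$.

The deterministic part of Theorem 2 is the standard FTRL analysis (Orabona, 2019), used for stochastic GLMs by Zhao et al. (2022) and EMK. Linearizing a square with a Gaussian variable is likewise standard (Wainwright, 2019, Chapter 2). Corollary 1 uses the optimism argument of Abbasi-Yadkori et al. (2011).

**Conclusion.** The size of a likelihood ratio confidence set is controlled by one lower bound on the penalized loss and by the curvature of that loss along segments. Using these two facts directly removes the duality theory from the analysis and reduces the radius.

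## A Proof of Theorem 1 (Bregman Ball)

Let $G_t(\theta)=\ell_t(\theta)+\frac\nu2\|\theta\|_2^2$. Its minimizer is $\tilde\theta_t$. It differs from $Z_t^\nu$ by an affine function, so the two have the same Bregman divergence, which we write as $D$.

**Step 1: a lower bound on $G_t$.** Fix $\theta\in\mathbb R^d$. The ratio $r=p_\theta(y_s\mid x_s)/p_{\theta_\star}(y_s\mid x_s)$ has mean one given $\mathcal F_{s-1}$, and $r^{w_s}\le1-w_s+w_sr$. Hence $e^{-\ell_t(\theta)}$ is a nonnegative supermartingale starting at one. By Tonelli's theorem, so is its Gaussian average

$$
M_t=\frac{\int_{\mathbb R^d} e^{-G_t(\theta)}\,d\theta}{\int_{\mathbb R^d} e^{-\nu\|\theta\|_2^2/2}\,d\theta}
=\exp\big(-G_t(\tilde\theta_t)-\Gamma_t^\nu\big).
$$

The second equality holds because $\nabla G_t(\tilde\theta_t)=0$, so that $G_t(\theta)=G_t(\tilde\theta_t)+D(\theta,\tilde\theta_t)$. By Ville's inequality and the minimality of $\tilde\theta_t$, with probability at least $1-\delta$,

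$$
G_t(\theta)+\Gamma_t^\nu+\log\frac1\delta\ \ge\ 0\qquad\text{for all }t\text{ and all }\theta\in\mathbb R^d. \tag{4}
$$

**Step 2: two points on a segment.** Assume (4). Fix $t$ and $\theta\in\mathcal C_t$, put $v=\theta-\theta_\star$, and define

$$
g(u)=G_t(\theta_\star+uv)+\Gamma_t^\nu+\log\frac1\delta\ \ge0,\qquad u\in[0,1].
$$

The segment stays in the ball of radius $B$. Assumption 1 therefore gives $m\le g''\le\kappa m$ on $[0,1]$, where $m=\mu\sum_{s\le t}w_s(x_s^\top v)^2+\nu\|v\|_2^2$. Convexity of $g(u)-mu^2/2$ and Taylor's formula give, respectively,

$$
0\le g\Big(\frac12\Big)\le\frac{g(0)+g(1)}2-\frac m8,
\qquad
0\le g\Big(\frac1{2\kappa}\Big)\le g(0)+\frac{g'(0)}{2\kappa}+\frac m{8\kappa}. \tag{5}
$$

Multiply the first by $2$ and the second by $2\kappa$, and add. The terms in $m$ cancel, leaving $-g'(0)\le(2\kappa+1)g(0)+g(1)$. Thus

$$
D(\theta,\theta_\star)=g(1)-g(0)-g'(0)\le2\kappa\,g(0)+2g(1).
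$$

Finally, $g(0)\le K_t$ because $\ell_t(\theta_\star)=0$, and $g(1)\le K_t+\log(1/\alpha)+\mathcal R_t$ by (1). This proves (2). $\square$

**Remark.** Moving the second point in (5) to $1/(2\sqrt\kappa)$ gives $0\le g(0)+g'(0)/(2\sqrt\kappa)+m/8$. Adding the first inequality yields $-g'(0)\le\sqrt\kappa\,(3g(0)+g(1))$. On the same event we therefore also have

$$
D(\theta,\theta_\star)\le4\sqrt\kappa\,K_t+(1+\sqrt\kappa)\Big(\log\frac1\alpha+\mathcal R_t\Big).
$$

For $\kappa>1$, this is smaller than (2) when $\log(1/\alpha)+\mathcal R_t<2(\sqrt\kappa-1)K_t$.

## B Proof of Proposition 1 (Order of the Confidence Levels)

Take $d=1$, $p_\theta(\cdot\mid x)=\mathcal N(x\theta,1)$, $\Theta=[-20,20]$, $\theta_\star=0$ and $x_1=w_1=1$. Then $L=\mu=1$ and $B=20$. FTRL chooses $\hat\theta_1=0$, so $\mathcal R_1=0$.

Set $\nu=1/400$, $\alpha=e^{-1}$ and $\delta=e^{-62}$. Then $\nu B^2=1$ and $\Gamma_1^\nu=\frac12\log401<3$. At $t=1$, the interchanged radius is

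$$
4\Big(\log\frac1\alpha+\nu B^2+\Gamma_1^\nu\Big)+2\log\frac1\delta<20+124=144 .
$$

If $y_1\ge10$, then $\ell_1(20)=200-20y_1\le0$, so $20\in\mathcal C_1$ by (1). But $D_{Z_1^\nu}(20,0)=200(1+\nu)>144$. The bound therefore fails with probability at least

$$
\mathbb P(10\le y_1\le11)\ge e^{-121/2}/\sqrt{2\pi}>\delta. \qquad\square
$$

## C Proof of Theorem 2 (FTRL)

Put $r_s=A'(x_s^\top\hat\theta_s)-T(y_s)$ and $q_s=\mu x_s^\top V_s^{-1}x_s$. Since $\det V_{s-1}=(1-q_s)\det V_s$, we have $q_s\in[0,1)$ and $\gamma_s-\gamma_{s-1}=-\log(1-q_s)$.

**Step 1: telescoping.** The objective $F_s=\sum_{j\le s}f_j+\lambda\|\cdot\|_2^2$ has Hessian at least $V_s$ on $\Theta$. Let $v=\hat\theta_{s+1}-\hat\theta_s$. Optimality of $\hat\theta_s$ gives $\nabla F_{s-1}(\hat\theta_s)^\top v\ge0$, and $\nabla f_s(\hat\theta_s)=r_sx_s$. Hence

$$
F_s(\hat\theta_{s+1})\ge F_s(\hat\theta_s)+r_sx_s^\top v+\tfrac12v^\top V_sv
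\ge F_{s-1}(\hat\theta_s)+f_s(\hat\theta_s)-\frac{q_sr_s^2}{2\mu}.
$$

Sum over $s$, and use $F_0\ge0$ and $F_t(\hat\theta_{t+1})\le F_t(\theta_\star)$. This bounds the unweighted regret by $\lambda B^2+\sum_s q_sr_s^2/(2\mu)$. Adding the difference between the weighted and unweighted regrets gives

$$
\mathcal R_t\le\lambda B^2+\sum_{s=1}^tX_s,
\qquad
X_s:=\frac{q_sr_s^2}{2\mu}+(1-w_s)\log\frac{p_{\hat\theta_s}(y_s\mid x_s)}{p_{\theta_\star}(y_s\mid x_s)}. \tag{6}
$$

**Step 2: one supermartingale.** Condition on $\mathcal F_{s-1}$, and write $\mathbb E_\theta$ for expectation over $y_s\sim p_\theta(\cdot\mid x_s)$. Let $a=(1-w_s)/(2\kappa)\in[0,1]$. Applying $z^a\le1-a+az$ to the likelihood ratio in (6) gives

$$
\mathbb E_{\theta_\star}e^{X_s/(2\kappa)}\le(1-a)\,\mathbb E_{\theta_\star}e^{q_sr_s^2/(4L)}+a\,\mathbb E_{\hat\theta_s}e^{q_sr_s^2/(4L)}. \tag{7}
$$

We bound both terms at once. For $\theta\in\Theta$, let $b=A'(x_s^\top\hat\theta_s)-A'(x_s^\top\theta)$, so that $|b|\le2LB$. Since $A''\le L$ everywhere, every real $u$ satisfies

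$$
\log\mathbb E_\theta e^{ur_s}=uA'(x_s^\top\hat\theta_s)+A(x_s^\top\theta-u)-A(x_s^\top\theta)\le ub+\tfrac12Lu^2 .
$$

Exponentiate and average over $u\sim\mathcal N(0,q_s/(2L))$ to obtain

$$
\mathbb E_\theta e^{q_sr_s^2/(4L)}
\le(1-q_s/2)^{-1/2}\exp\Big(\frac{b^2}{4L}\cdot\frac{q_s}{1-q_s/2}\Big)
\le\exp\Big(\big(\tfrac14+LB^2\big)(\gamma_s-\gamma_{s-1})\Big).
$$

The last inequality uses $(1-q/2)^2\ge1-q$ and $q/(1-q/2)=\sum_{k\ge1}q^k/2^{k-1}\le-\log(1-q)$.

By (7), the process

$$
\exp\Big(\frac1{2\kappa}\sum_{s\le t}X_s-\big(\tfrac14+LB^2\big)\gamma_t\Big)
$$

is a nonnegative supermartingale starting at one. Ville's inequality and (6) give the claim. $\square$

## D Proof of Corollary 1 (Linear Bandits)

The argument that opens Step 1 of Appendix A, with $\hat\theta_s$ in place of $\theta$, shows that $e^{-\mathcal R_t}$ is a supermartingale. By Ville's inequality and (1), $\theta_\star$ lies in every $\mathcal C_t$ with probability at least $1-\delta$. Intersect this event with those of Theorem 1, taken with $\nu=\lambda$, and Theorem 2.

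Here $L=\mu=\sigma^{-2}$, $\Gamma_t^\lambda=\gamma_t/2$ and $D_{Z_t^\lambda}(\theta,\theta_\star)=\frac12\|\theta-\theta_\star\|_{V_t}^2$. Every $\theta\in\mathcal C_t$ therefore satisfies

$$
\|\theta-\theta_\star\|_{V_t}^2\le\beta_t:=20\log\frac1\delta+6\gamma_t+8\lambda B^2+\frac{8B^2\gamma_t}{\sigma^2}.
$$

This also holds for $t=0$, where the left side is at most $4\lambda B^2$.

Let $z_s=\sigma^{-2}x_s^\top V_{s-1}^{-1}x_s$. It lies in $[0,1]$ because $\lambda\ge\sigma^{-2}$, so $z_s\le\frac32\log(1+z_s)=\frac32(\gamma_s-\gamma_{s-1})$. By optimism and Cauchy–Schwarz, the regret in round $s\le t$ is at most

$$
\max_{\theta\in\mathcal C_{s-1}}x_s^\top(\theta-\theta_\star)\le\sigma\sqrt{\beta_tz_s}.
$$

Summing gives $\mathfrak R_t\le\sigma\sqrt{\tfrac32\,t\gamma_t\beta_t}$. The claim follows from $\frac32\cdot20\le36$ and subadditivity of the square root. $\square$
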